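# A short convergence proof for a primal-dual trust-region algorithm for non-convex nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem of Conn, Gould, Orban and Toint for their primal-dual trust-region algorithm. The limiting first-order and weak second-order conditions follow from a single bound on the barrier matrix. The former needs the original conditions on the tolerances, and the latter needs Hessian approximations that become accurate along the outer iterates. Finite termination of the inner iteration follows from a monotone quantity, which lets one argument on the radius serve for both orders. This part also assumes bounded constraint values and uniformly continuous Hessians near the iterates, as is automatic for bounded iterates. The original proofs use these conditions tacitly, and examples show that the results fail without them.

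## 1. Introduction

We are concerned with the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad Ax=b\quad\text{and}\quad c(x)\ge 0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ need not be convex or concave. Conn, Gould, Orban and Toint (2000), henceforth CGOT, solve (1) by approximately minimizing a sequence of logarithmic barrier functions with a primal-dual trust-region method. Their main result, Theorem 6, states that under conditions on the tolerances the outer iterates asymptotically satisfy first-order and weak second-order necessary conditions. That these iterates exist is their Theorem 4, which rests on six lemmas and three further theorems. We prove both results from two short lemmas and elementary calculus.

The inner analysis of CGOT follows the classical pattern (see Conn, Gould and Toint, 2000, Chapters 6 and 13). A lower bound on the radius first shows that some subsequence of gradients tends to zero, as in Powell (1975). This is upgraded to the whole sequence by the two-subsequence argument of Thomas (1975). Alternatively, one may follow Shultz, Schnabel and Byrd (1985) and estimate the decrease needed to leave a ball around an iterate (see Nocedal and Wright, 2006, Theorem 4.6). The radius argument is then repeated for negative curvature. The upgrade matters here, because the assumptions on the dual variables and Hessians take effect only when the whole sequence of gradients tends to zero.

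Among later works, Curtis, Lubberts and Robinson (2018) shorten the unconstrained analysis by changing the radius update, and Curtis and Scheinberg (2020) use a potential that combines the objective with the radius. Rieussec and Bastin (2026a, 2026b) treat whole classes of updates. They note that the upgrade is independent of the update, and refer to the classical argument for its proof. Obara, Okuno and Takeda (2025) carry the algorithm of CGOT to Riemannian manifolds, with exact Hessians and unscaled norms.

Our proof leaves the algorithm unchanged and makes two simplifications. First, a multiple of the barrier function minus the squared, truncated gradient norm never increases. The truncated norm therefore has a limit before anything is known about the radius, and the classical radius argument is needed only once. This observation is a one-step relative of the estimate of Shultz, Schnabel and Byrd, but we have not seen it used in this form. Second, a bound on the barrier matrix, of which CGOT use a version in one case of their first-order argument, gives both orders for the outer iteration directly. Their partition into "eager" and "reluctant" constraints and their argument by contradiction both disappear.

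Two of the printed statements need correction. The last assertion of their Theorem 6 requires bounded directions and Hessian approximations that become accurate along the outer iterates. Their Theorem 4 requires bounded constraint values and uniformly continuous Hessians. The original proofs rely on all four conditions, and Section 5 shows that none can be omitted. The other assertions of Theorem 6 are proved with no added hypothesis.

## 2. Notation and assumptions

### 2.1. Basic notation and assumptions on the problem

Let $\mathcal F$ be the feasible set of (1). We take $c$ to be continuous, so that $\mathcal F$ is closed. We write $J(x)$ for the Jacobian of $c$, $C(x)=\operatorname{diag}(c(x))$, $Z=\operatorname{diag}(z)$, and $e$ for the vector of ones. The barrier function and the Lagrangian are

$$
\phi(x,\mu)=f(x)-\mu\sum_{i=1}^p\log c_i(x),\qquad \psi(x,z)=f(x)-\langle z,c(x)\rangle ,
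$$

so that

$$
\nabla^2\phi=\nabla^2 f+\mu\sum_{i=1}^p\left(\frac{\nabla c_i\nabla c_i^T}{c_i^2}-\frac{\nabla^2c_i}{c_i}\right). \tag{2}
$$

Derivatives are always with respect to $x$. Assumptions AS.1–AS.10 are those of CGOT, with the same numbering.

**AS.1** A point $x_0$ with $Ax_0=b$ and $c(x_0)>0$ is available.

**AS.2** $f$ and $c$ are $C^2$ on a neighbourhood of $\mathcal F$.

**AS.3** $A$ has full rank.

**AS.4** For each $\mu>0$, $\phi(\cdot,\mu)$ is bounded below on $\mathcal F$.

Let the columns of $N$ be an orthonormal basis of the nullspace of $A$. All iterates have the form $x_0+Nv$, and the algorithm uses gradients $g$ and symmetric matrices $U$ only through $N^Tg$ and $N^TUN$. Taking $v$ as the variable, we may therefore assume that **there are no equality constraints**. To return to the original variables, replace $\nabla f$, $J$ and $U$ by $N^T\nabla f$, $JN$ and $N^TUN$.

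### 2.2. Norms

The Euclidean and spectral norms are denoted by $\|\cdot\|$. For $M$ positive definite and $U$ symmetric, we put

$$
\|s\|_M=\langle s,Ms\rangle^{1/2},\qquad |U|_M=\|M^{-1/2}UM^{-1/2}\|,\qquad \lambda_M[U]=\lambda^{\min}[M^{-1/2}UM^{-1/2}].
$$

Thus $\langle s,Us\rangle\ge\lambda_M[U]\,\|s\|_M^2$ and $|\langle s,Us\rangle|\le|U|_M\|s\|_M^2$.

## 3. The algorithm

### 3.1. The inner iteration

Fix the outer index $k$ and $\mu=\mu_k>0$. When discussing the inner iterates $(x_{k,j},z_{k,j})$ we suppress $k$, and write $\phi_j=\phi(x_j,\mu)$, $d_j=\nabla\phi(x_j,\mu)$, $J_j=J(x_j)$ and $C_j=C(x_j)$. Given a symmetric approximation $G_j$ of $\nabla^2\psi(x_j,z_j)$ and a symmetric matrix $W_j$, define

$$
B_j=J_j^TC_j^{-1}Z_jJ_j,\qquad K_j=G_j+B_j,\qquad M_j=W_j+B_j. \tag{3}
$$

Here $K_j$ is the model Hessian, and $W_j$ is chosen to make the scaling matrix $M_j$ positive definite. Let $\tau_j=\lambda_{M_j}[K_j]$ and $\beta_j=1+|K_j|_{M_j}$. The decrease predicted for a step $s_j$ is

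$$
\delta_j=-\langle d_j,s_j\rangle-\tfrac12\langle s_j,K_js_j\rangle,
$$

and it is required to satisfy

$$
\delta_j\ge\theta\max\left\{\|d_j\|_{M_j^{-1}}\min\left[\frac{\|d_j\|_{M_j^{-1}}}{\beta_j},\Delta_j\right],\ -\tau_j\min[\tau_j^2,\Delta_j^2]\right\}. \tag{4}
$$

> **Algorithm 3.1: Inner iteration**
>
> A strictly feasible point, positive dual variables and a positive radius are given, together with $\theta\in(0,\frac12)$, $\varsigma=\varsigma_k\in(0,1)$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. For $j=0,1,\dots$:
>
> **Step 1.** Choose $G_j$ and $W_j$, and find $s_j$ satisfying $\|s_j\|_{M_j}\le\Delta_j$ and (4).
>
> **Step 2.** If $c(x_j+s_j)\ge\varsigma c(x_j)$ and $\delta_j>0$, set $\rho_j=[\phi_j-\phi(x_j+s_j,\mu)]/\delta_j$. Otherwise set $\rho_j=-\infty$.
>
> **Step 3.** If $\rho_j\ge\eta_1$, the iteration is *successful* and $x_{j+1}=x_j+s_j$. Otherwise $x_{j+1}=x_j$.
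>
> **Step 4.** Choose $\Delta_{j+1}$ in $[\Delta_j,\infty)$ if $\rho_j\ge\eta_2$, in $[\gamma_2\Delta_j,\Delta_j]$ if $\eta_1\le\rho_j<\eta_2$, and in $[\gamma_1\Delta_j,\gamma_2\Delta_j]$ if $\rho_j<\eta_1$.
>
> **Step 5.** Choose $z_{j+1}>0$.

CGOT leave $\rho_j$ undefined when $\delta_j=0$, and we count such an iteration as unsuccessful. The iterates are strictly feasible, $\{\phi_j\}$ is non-increasing, and

$$
\phi_j-\phi_{j+1}\ge\eta_1\delta_j\quad\text{on successful iterations.} \tag{5}
$$

### 3.2. The outer iteration

Let $\mu_k>0$ tend to zero. The tolerances $\epsilon^{\rm C}_k$, $\epsilon^{\rm D}_k$ and $\epsilon^{\rm E}_k$ are the values at $\mu_k$ of continuous non-negative functions that vanish only at zero. They are therefore positive and tend to zero.

> **Algorithm 3.2: Outer iteration**
>
> For $k=1,2,\dots$, run Algorithm 3.1 with $\mu=\mu_k$ from $x_{k-1}$, until an inner iterate satisfies
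>
> $$\|C_jz_j-\mu_ke\|_\infty\le\epsilon^{\rm C}_k, \tag{6}$$
>
> $$\|\nabla f(x_j)-J_j^Tz_j\|_{M_j^{-1}}\le\epsilon^{\rm D}_k, \tag{7}$$
>
> $$\tau_j\ge-\epsilon^{\rm E}_k. \tag{8}$$
>
> Call this iterate $(x_k,z_k)$, and give its matrices the subscript $k$.

The pair that we call $(x_k,z_k)$ is called $(x_{k+1},z_{k+1})$ in CGOT.

## 4. Convergence theory

### 4.1. Further assumptions

**AS.5** At all iterates, $\nabla^2f$ and the $\nabla^2c_i$ are uniformly bounded, and $\|J\|\le\kappa_J$.

**AS.6** For each $k$ there is a $\kappa_z(k)$ with $[z_{k,j}]_i\le\kappa_z(k)\max[1/c_i(x_{k,j}),1]$ for all $i$ and $j$.

**AS.7** $|G_{k,j}|_{M_{k,j}}\le\kappa_G$ for all $k$ and $j$.

**AS.8** $\lambda^{\min}[M_{k,j}]\ge\epsilon_M>0$ and $\|W_{k,j}\|\le\kappa_W$ for all $k$ and $j$.

**AS.9** For each $k$, if $\|d_j\|_{M_j^{-1}}\to0$ as $j\to\infty$, then $|G_j-\nabla^2\psi(x_j,z_j)|_{M_j}\to0$.

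**AS.10** For each $k$, if $\|d_j\|_{M_j^{-1}}\to0$ as $j\to\infty$, then $z_j-\mu_kC_j^{-1}e\to0$.

The next assumption is used only for the inner iteration.

**AS.11** For each $k$:

- (a) the sequence $\{c(x_{k,j})\}_j$ is bounded;
- (b) there is an $r_0>0$ such that, on the set $\Omega_k$ of feasible points within distance $r_0$ of some $x_{k,j}$, the Jacobian $J$ is bounded, and $\nabla^2f$ and the $\nabla^2c_i$ are bounded and uniformly continuous.

By compactness, AS.11 holds whenever each inner sequence is bounded. It asks no more than the proofs of CGOT use. Part (a) is equivalent to the conclusion of their Lemma 1, as (9) below shows. They use the bounds in (b) in their Lemma 3 and Theorem 1, and uniform continuity in their limit (69).

Our last assumption is used only for the second-order conclusion about the outer iteration.

**AS.12** $\chi_k\stackrel{\rm def}{=}|G_k-\nabla^2\psi(x_k,z_k)|_{M_k}\to0$ as $k\to\infty$.

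This is the form in which AS.9 is invoked in the proof of Theorem 6 of CGOT. It holds trivially for exact Hessians.

### 4.2. Convergence of the inner iteration

In this section $k$ is fixed, Algorithm 3.1 is continued indefinitely, and constants may depend on $k$ but not on $j$. We first collect the bounds that we need.

**Lemma 1.** *Suppose that AS.1–AS.8 and AS.11 hold. Then there are constants $\kappa\ge1$ and $r\in(0,1]$, and a function $\omega$ with $\omega(t)\to0$ as $t\to0$, such that for all $j$:*

*(i) the $c_i(x_j)$ and the eigenvalues of $M_j$ lie in $[1/\kappa,\kappa]$, and $\|K_j\|\le\kappa$;*

*(ii) if $\Delta_j\le r$, every $\xi\in[x_j,x_j+s_j]$ satisfies*

$$
c(\xi)\ge\varsigma c(x_j),\qquad\|\nabla^2\phi(\xi)\|\le\kappa,\qquad\|\nabla^2\phi(\xi)-\nabla^2\phi(x_j)\|\le\omega(\Delta_j).
$$

*Proof.* For any $\mu'>0$, AS.4 gives

$$
(\mu-\mu')\sum_i\log c_i(x_j)=\phi(x_j,\mu')-\phi_j\ge\inf_{\mathcal F}\phi(\cdot,\mu')-\phi_0>-\infty. \tag{9}
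$$

Taking $\mu'=\mu/2$ and $\mu'=2\mu$ shows that $\prod_ic_i(x_j)$ is bounded above and away from zero. Hence AS.11(a) is equivalent to a bound $c_i(x_j)\ge\underline c>0$ for all $i$ and $j$. Now AS.6 bounds $z_j$, AS.5 bounds $B_j$, AS.8 bounds $M_j$ and $M_j^{-1}$, and AS.7 bounds $G_j$. This proves (i).

Since $\|s_j\|\le\Delta_j/\sqrt{\epsilon_M}$, we may choose $r$ so that $\Delta_j\le r$ implies

$$
\|s_j\|\le r_0\qquad\text{and}\qquad\|s_j\|\sup_{\Omega_k}\|J\|\le(1-\varsigma)\underline c .
$$

Any feasible initial piece $[x_j,\xi]$ of the segment then lies in $\Omega_k$, and the mean-value theorem gives $c(\xi)\ge\varsigma c(x_j)>0$. So there is no first point of the segment at which a constraint vanishes, and this inequality holds on the whole segment. On these segments $1/c_i$ and $\nabla c_i$ are bounded and Lipschitz, uniformly in $j$. The rest of (ii) follows from (2) and AS.11(b), after enlarging $\kappa$. □

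Define $\pi_j=\min[1,\|d_j\|]$, which depends on $x_j$ alone. Lemma 1(i) gives $\|d_j\|_{M_j^{-1}}\ge\pi_j/\sqrt\kappa$ and $\beta_j\le1+\kappa^2$. With $a=\theta/(\kappa+\kappa^3)$, we obtain from Step 1 that

$$
\delta_j\ge a\,\pi_j\min[\pi_j,\Delta_j]\qquad\text{and}\qquad\|s_j\|\le\sqrt\kappa\,\Delta_j. \tag{10}
$$

The key observation is that $\pi_j^2$ can fall only when the barrier function falls in proportion.

**Lemma 2.** *Suppose that AS.1–AS.8 and AS.11 hold. Then, for some $\Lambda>0$, the sequence $\{\Lambda\phi_j-\pi_j^2\}$ is non-increasing. In particular, $\{\pi_j\}$ converges.*

*Proof.* Nothing changes on an unsuccessful iteration, so let iteration $j$ be successful. If $\Delta_j\le r$, then Lemma 1(ii) and (10) give $\pi_j-\pi_{j+1}\le\|d_j-d_{j+1}\|\le\kappa^{3/2}\Delta_j$. If $\Delta_j>r$, then $\pi_j-\pi_{j+1}\le1<\Delta_j/r$. Since also $\pi_j-\pi_{j+1}\le\pi_j$, we have in both cases

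$$
\pi_j-\pi_{j+1}\le L\min[\pi_j,\Delta_j],\qquad\text{where } L=\kappa^{3/2}/r\ge1 .
$$

By (10) and (5),

$$
\pi_j^2-\pi_{j+1}^2\le2\pi_j(\pi_j-\pi_{j+1})\le\frac{2L}{a}\,\delta_j\le\frac{2L}{a\eta_1}(\phi_j-\phi_{j+1}),
$$

which proves the first claim with $\Lambda=2L/(a\eta_1)$. Both $\{\phi_j\}$ and $\{\Lambda\phi_j-\pi_j^2\}$ are non-increasing and, by AS.4, bounded below. They converge, and hence so does $\{\pi_j\}$. □

First- and second-order convergence can now be proved together.

**Theorem 1.** *Suppose that AS.1–AS.11 hold. If Algorithm 3.1 is continued indefinitely, then*

$$
\lim_{j\to\infty}d_j=0\qquad\text{and}\qquad\limsup_{j\to\infty}\tau_j\ge0 .
$$

*Moreover, (6)–(8) hold simultaneously after finitely many iterations.*

*Proof.* By Lemma 1(i), the scaled and Euclidean norms are uniformly equivalent. Put $y_j=z_j-\mu C_j^{-1}e$. If $d_j\to0$, then $y_j\to0$ by AS.10. Using (2), (3), AS.5, AS.9 and Lemma 1(i), we then have

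$$
\begin{aligned}
C_jz_j-\mu e&=C_jy_j\to0,\\
\nabla f(x_j)-J_j^Tz_j&=d_j-J_j^Ty_j\to0,\\
K_j-\nabla^2\phi(x_j)&=G_j-\nabla^2\psi(x_j,z_j)+\sum_i[y_j]_i\Big(\frac{\nabla c_i\nabla c_i^T}{c_i}-\nabla^2c_i\Big)(x_j)\to0 .
\end{aligned} \tag{11}
$$

Assume that the first assertion of the theorem is false. By Lemma 2, either (A) $\lim_j\pi_j>0$, or (B) $d_j\to0$ and $\limsup_j\tau_j<0$. By (10) and (4) respectively, there is a $\sigma>0$ such that, for all large $j$,

$$
\delta_j\ge\sigma\min[1,\Delta_j]\ \text{ in case (A)},\qquad\delta_j\ge\sigma\min[1,\Delta_j^2]\ \text{ in case (B)}. \tag{12}
$$

For such $j$, if $\Delta_j\le r$, the test in Step 2 is passed by Lemma 1(ii). Taylor's theorem and (10) then give, for some $\xi_j\in[x_j,x_j+s_j]$,

$$
|\rho_j-1|\le\frac\kappa2\cdot\|\nabla^2\phi(\xi_j)-K_j\|\cdot\frac{\Delta_j^2}{\delta_j}. \tag{13}
$$

In case (A), the last two factors are at most $2\kappa$ and $\Delta_j/\sigma$. In case (B), they are at most $\omega(\Delta_j)+\|K_j-\nabla^2\phi(x_j)\|$ and $1/\sigma$, and (11) applies. In either case there are $j_0$ and $\bar\Delta>0$ such that $\rho_j\ge\eta_2$ whenever $j\ge j_0$ and $\Delta_j\le\bar\Delta$. By Step 4 and induction,

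$$
\Delta_j\ge\min[\Delta_{j_0},\gamma_1\bar\Delta]>0\qquad(j\ge j_0).
$$

Thus (12) keeps $\delta_j$ away from zero for large $j$, and (5) and AS.4 allow only finitely many successful iterations. But then Step 4 gives $\Delta_j\to0$, a contradiction.

The first assertion is therefore true. By (11), conditions (6) and (7) hold for all large $j$. Since $\epsilon_k^{\rm E}>0$, condition (8) holds for infinitely many $j$. □

### 4.3. Convergence of the outer iteration

Following CGOT, a subsequence $\{x_k\}_{k\in\mathcal K}$ is *consistently active*, with active set $\mathcal A$, if along it $c_i(x_k)\to0$ for $i\in\mathcal A$ and $\liminf c_i(x_k)>0$ for $i\notin\mathcal A$. The following is their Theorem 6.

**Theorem 2.** *Suppose that AS.1–AS.3, AS.5 and AS.8 hold, and that Algorithm 3.2 generates an infinite sequence $\{(x_k,z_k)\}$, as it does under AS.1–AS.11.*

*(i) If*

$$
\limsup_{k\to\infty}\frac{\epsilon_k^{\rm C}}{\mu_k}<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\epsilon_k^{\rm D}\sqrt{\mu_k}}{\min_ic_i(x_k)}=0, \tag{14}
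$$

*then $\nabla f(x_k)-J_k^Tz_k\to0$.*

*(ii) Along every consistently active subsequence, $[z_k]_i\to0$ for $i\notin\mathcal A$.*

*(iii) If AS.12 holds, then along every consistently active subsequence*

$$
\liminf_{k\in\mathcal K}\ \langle u_k,\nabla^2\psi(x_k,z_k)u_k\rangle\ge0 \tag{15}
$$

*for every bounded sequence $\{u_k\}$ with $[J_ku_k]_i=0$ for $i\in\mathcal A$. Without AS.12, (15) holds with $G_k$ in place of $\nabla^2\psi(x_k,z_k)$.*

*Proof.* Put $\nu_k=\mu_k+\epsilon_k^{\rm C}$, which tends to zero. By (6), $0<c_i(x_k)[z_k]_i\le\nu_k$, and (ii) follows.

For $\mathcal I\subseteq\{1,\dots,p\}$, let

$$
\alpha_k(\mathcal I)=\frac{\kappa_J^2\,\nu_k}{\min_{i\notin\mathcal I}c_i(x_k)^2},
$$

with the value zero if $\mathcal I$ contains every index. If $[J_ku]_i=0$ for all $i\in\mathcal I$, then AS.5 and AS.8 give

$$
\langle u,B_ku\rangle=\sum_{i\notin\mathcal I}\frac{c_i(x_k)[z_k]_i}{c_i(x_k)^2}[J_ku]_i^2\le\alpha_k(\mathcal I)\|u\|^2,
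\qquad
\|u\|_{M_k}^2\le\big(\kappa_W+\alpha_k(\mathcal I)\big)\|u\|^2. \tag{16}
$$

Take first $\mathcal I=\emptyset$. Then (16) says that $\|M_k\|\le\kappa_W+\alpha_k(\emptyset)$. By (7) and (14),

$$
\|\nabla f(x_k)-J_k^Tz_k\|^2\le\|M_k\|(\epsilon_k^{\rm D})^2\le\kappa_W(\epsilon_k^{\rm D})^2+\kappa_J^2\,\frac{\nu_k}{\mu_k}\left(\frac{\epsilon_k^{\rm D}\sqrt{\mu_k}}{\min_ic_i(x_k)}\right)^2\to0,
$$

which is (i).

Take next $\mathcal I=\mathcal A$, so that $\alpha_k=\alpha_k(\mathcal A)\to0$ along $\mathcal K$. Since $G_k=K_k-B_k$, the definition of $\chi_k$, (8) and (16) give

$$
\begin{aligned}
\langle u_k,\nabla^2\psi(x_k,z_k)u_k\rangle
&\ge-(\epsilon_k^{\rm E}+\chi_k)\|u_k\|_{M_k}^2-\langle u_k,B_ku_k\rangle\\
&\ge-\big[(\epsilon_k^{\rm E}+\chi_k)(\kappa_W+\alpha_k)+\alpha_k\big]\|u_k\|^2 .
\end{aligned}
$$

Under AS.12 the bracket tends to zero, which proves (15). For $G_k$, the same estimate holds with $\chi_k$ omitted. □

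Suppose that (14) and AS.12 hold, and that $(x_k,z_k)\to(x_*,z_*)$ along a subsequence. This subsequence is consistently active, and $(x_*,z_*)$ satisfies the first-order conditions for (1). If the active constraint gradients have constant rank near $x_*$, the orthogonal projector onto their common nullspace is continuous. Every $u$ orthogonal to them at $x_*$ is then a limit of admissible $u_k$, and (15) gives the weak second-order condition $\langle u,\nabla^2\psi(x_*,z_*)u\rangle\ge0$.

## 5. Examples

The examples below have one variable and no equality constraints, and they satisfy AS.1–AS.10. They show that the conditions made explicit above are needed.

**Example 1: the inner iteration need not stop without AS.11.** We use Hermite interpolation in the manner of Cartis, Gould and Toint (2010). Let $\Delta_j=1/(j+1)$, $x_0=0$ and $x_{j+1}=x_j+\Delta_j$, so that $x_j\to\infty$. Choose a polynomial $h$ with

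$$
h(0)=0,\quad h(1)=-\tfrac14,\quad h'(0)=h'(1)=0,\quad h''(0)=h''(1)=-1 .
$$

Define an even function $F$ by $F(0)=0$ and

$$
F(x_j+t\Delta_j)=F(x_j)+\Delta_j^2h(t)\qquad(0\le t\le1).
$$

Then $F$ is $C^2$, and $F$, $F'$ and $F''$ are bounded, the first because $\sum_j\Delta_j^2<\infty$. With $w(x)=\sqrt{1+x^2}$, consider the two problems

$$
\text{(a)}\ \ f=F,\ \ c=1;\qquad\qquad\text{(b)}\ \ f=0,\ \ c=\big(w,\ \exp(-F)/w\big).
$$

In both, $\phi(\cdot,\mu)$ is bounded for every $\mu$, and $\phi(\cdot,1)=F$. Take $\mu=1$, $z_j=C_j^{-1}e$, exact Hessians and $W_j=1-B_j$. Then $B_j$ is bounded, $M_j=1$, $d_j=0$ and $K_j=-1$.

The step $s_j=\Delta_j$ satisfies (4) with $\delta_j=\Delta_j^2/2$. It also satisfies $c(x_{j+1})\ge\frac12c(x_j)$, because $F(x_{j+1})<F(x_j)$ and $w(x_j)\le w(x_{j+1})\le2w(x_j)$. Finally, $\rho_j=\frac12$ and $\Delta_{j+1}\in[\frac12\Delta_j,\Delta_j]$. This is therefore a run of Algorithm 3.1 with $\eta_1=\frac14$, $\eta_2=\frac34$ and $\gamma_1=\gamma_2=\varsigma=\frac12$. As $\tau_j=-1$ throughout, (8) never holds if $\epsilon_k^{\rm E}<1$.

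In problem (a), the only part of AS.11 that fails is the uniform continuity of $f''$. In problem (b), $J$ is bounded and the $c_i''$ are continuous and vanish at infinity, so only AS.11(a) fails. Both problems contradict Theorems 3 and 4 of CGOT as printed. Problem (b) also contradicts their Lemma 1, since $c_2(x_j)\to0$.

**Example 2: (15) needs AS.12 and bounded directions.** Let all three tolerances equal $\mu_k$, and start each inner iteration at $x=0$ with $z=\mu_k$ and $W=1$. In both problems below, (6)–(8) hold at once, (14) holds, and no constraint is active.

First let $f=\cos x$ and $c=1$, with $G_{k,0}=0$ and exact Hessians for $j\ge1$. This is allowed by AS.9, which restricts only the tail of each inner sequence. Then $x_k=0$ and $\nabla^2\psi(x_k,z_k)=-1$ for all $k$, so (15) fails for $u_k=1$.

Next let $f=0$ and $c=2-\cos x$, with exact Hessians. Then $x_k=0$ and $\nabla^2\psi(x_k,z_k)=-\mu_k$, so (15) fails for the unbounded sequence $u_k=\mu_k^{-1/2}$.

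## 6. Conclusion

The convergence theory of CGOT reduces to the monotonicity of $\Lambda\phi_j-\pi_j^2$, one application of the classical radius argument, and the estimate (16). Under their assumptions and the two that their proofs use tacitly, AS.11 and AS.12, these give finite inner iterations and, with (14), the limiting first-order and weak second-order conditions. The proof does not require bounded iterates, Lipschitz Hessians, a limit on the growth of the radius, or scaling matrices that stay bounded as $\mu_k\to0$.
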